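# Optimal Dimension-Free Tracking of Strongly Convex Minimisers Subject to Smoothly Varying Constraints under Slater's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how accurately a constrained minimiser can be tracked with one exact first-order evaluation of the current cost per sampling period $h$. The costs are smooth and strongly convex with condition number $\kappa\ge2$, and the constraints are convex, bounded and uniformly strictly feasible. The data have $r\ge2$ time derivatives that are bounded, and Lipschitz in the decision variable. No rank condition is imposed, so consecutive minimisers can be of order $\sqrt h$ apart. We show that, for small $\sqrt\kappa h$, the best steady-state tracking error that can be guaranteed uniformly over all dimensions is of order $(\sqrt\kappa h)^{r/(r+1)}$. It is attained by a look-ahead method. After a short transient, each iterate satisfies constraints that have not yet been revealed, and its sub-optimality has the optimal order $(\kappa h^2)^{r/(r+1)}$. The lower bound covers randomised methods, and uses quadratic programs in which only the right-hand sides vary. A planar example shows that deterministic methods which evaluate the cost only at their own iterates cannot improve on order $\sqrt h$.**

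## I. Introduction

A running method follows the solution of a changing optimisation problem while doing a fixed amount of work per sample. Its analysis usually starts from a bound $V$ on the distance between consecutive minimisers, and ends with a steady-state error proportional to $V$. Selvaratnam, Shames, Manton and Zamani [19] drew attention to three difficulties that arise when the constraints move. The constant $V$ is hard to obtain from the problem data. An iterate computed from the present constraints may violate the next ones. Finally, their constrained sub-optimality bounds are linear in $V$, whereas the unconstrained ones are quadratic. They address the first two points by requiring that the constraints never cut off points near the minimiser.

Here we allow the active constraints to move, and impose only Slater's condition and smoothness in time. We ask how small the tracking error can be made at every step, and what exact feasibility costs.

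Bounds proportional to $V$ for gradient descent and its projected form appear in [14], [19], [20]. They scale linearly with the condition number $\kappa$. Madden, Becker and Dall'Anese [11] reduce this to $\sqrt\kappa V$ by reusing old cost functions, and prove a matching lower bound when only $V$ is known. Acceleration without strong convexity is studied in [8], with a fixed non-smooth term.

A second body of work relates $V$ to the sampling period $h$. Subotić, Hauswirth and Dörfler [22] give explicit bounds of order $h$ when the active constraint gradients are uniformly linearly independent. Prediction-correction methods achieve higher orders for unconstrained or strongly regular problems [5], [21], and path following has been extended to a constant rank condition [9]. Under Slater's condition alone, the minimiser need not be Lipschitz in the data [12], [16], and the general stability estimate has Hölder exponent $1/2$ (see also [4]). To our knowledge, the best dimension-free tracking error available in this setting is therefore $O(\sqrt h)$.

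We show that the optimal order is instead $(\sqrt\kappa h)^{r/(r+1)}$, under Assumptions 1 – 3 below, with $r\ge2$ time derivatives, $\kappa\ge2$ and $\sqrt\kappa h$ small. Two derivatives already give error $h^{2/3}$, exact feasibility, and sub-optimality $h^{4/3}$. The error is thus much smaller than the distance the minimiser can cover in one step.

The exponent comes from a balance. Over a window of duration $H$, the data can be predicted to accuracy $H^r$. To this accuracy in cost, the optimal trajectory is described by about $H^{(1-r)/2}$ points, however abruptly it moves. Each point takes about $\sqrt\kappa$ evaluations to compute, and about $H/h$ evaluations are available before the window begins. For the lower bound, the main task is to show that this work cannot be shared between the points. We do so with an exact determinant identity. The hard instances have a dimension that grows with $1/h$ and with the transient allowed.

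Several ingredients are borrowed. Solving a predicted problem in advance is the idea of advanced-step control [23], and costs are extrapolated in [1]. Our subdivision argument is related to [2], [17], and to the approximation of regularisation paths through their value functions [6]. The lower bound uses Nesterov's tridiagonal quadratic [13], and a random rotation that is revealed gradually, as in [3]. The determinant identity is a finite-dimensional form of a classical fact about matrix inner functions [15].

Section II sets out the model. The method is constructed in Section III, and the matching lower bound is proved in Section IV. Section V shows by example that deterministic methods must evaluate the cost away from the current minimiser to beat order $\sqrt h$.

## II. Problem Formulation

Let $D\subset\mathbb R^n$ be compact and convex, with diameter at most $R$. For $t\ge0$, consider

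$$\min_{x\in X(t)}f(x,t),\qquad X(t):=\{x\in D\mid g(x,t)\le0\},\qquad g:=\max_{1\le i\le m}g_i. \tag{1}$$

Denote the minimiser by $x^\star(t)$ and the optimal value by $v(t)$. Gradients are taken with respect to $x$, and all constants in the following assumptions are positive.

**Assumption 1 (Smooth, strongly convex costs):** Each $f(\cdot,t)$ is $\sigma$-strongly convex on $\mathbb R^n$, with $L$-Lipschitz gradient. We write $\kappa:=L/\sigma$.

**Assumption 2 (Slater's condition):** Each $g_i(\cdot,t):\mathbb R^n\to\mathbb R$ is convex. For every $t$, there is $\bar x\in D$ with

$$g(\bar x,t)\le-\gamma,\qquad f(\bar x,t)\le v(t)+\Lambda\gamma .$$

**Assumption 3 (Smoothness in time):** Let $r\ge2$ be an integer. Every $\psi\in\{f/\Lambda,g_1,\dots,g_m\}$ is $r$ times continuously differentiable in $t$. For $j=1,\dots,r$ and all $t$, the function $\partial_t^j\psi(\cdot,t)$ is $\beta$-Lipschitz and bounded in magnitude by $B$ on a fixed open set containing $2D-D$.

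*Remark 2.1:* If $\|\nabla f\|\le M$ on $D$, the second inequality in Assumption 2 holds with $\Lambda=MR/\gamma$. Dividing $f$ by $\Lambda$ in Assumption 3 simply gives the cost the same units as the constraints.

Let $t_k:=kh$, $X_k:=X(t_k)$ and $x_k^\star:=x^\star(t_k)$. A *running method* knows $D$, $h$ and the constants above. It enters step $k$ having already chosen $x_k$, and then

1. receives the functions $g_i(\cdot,t_k)$;
2. selects one point $y_k$, and receives $f(y_k,t_k)$ and $\nabla f(y_k,t_k)$;
3. chooses $x_{k+1}$.

It may use memory and randomisation. As in [19], the tracking error and sub-optimality are

$$e_k:=\|x_k-x_k^\star\|,\qquad \phi_k:=f(x_k,t_k)-v(t_k).$$

We study the optimal dimension-free steady-state error

$$\mathcal E:=\inf_{\text{methods}}\ \limsup_{k\to\infty}\ \sup_{\text{instances}}\ \mathbb E\,e_k, \tag{2}$$

where the instances range over all $n$, all $m$, and all data satisfying Assumptions 1 – 3 with the given constants. The answer is expressed through

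$$\Phi:=\Lambda B\,(\kappa h^2)^{r/(r+1)}.$$

Throughout, *small* means below a positive threshold that depends only on $r,\sigma,\Lambda,\gamma,R,B,\beta$. The positive constants $c_r$ and $C_r$ depend only on $r$.

## III. Error Bounds with Exact Feasibility

### A. The value function

We first examine linear interpolation in space and time together.

**Lemma 3.1 (Interpolation):** Let Assumptions 1 – 3 hold. Take $p_a,p_b\in D$, times $a<b$ and $\theta\in[0,1]$. Put $p:=(1-\theta)p_a+\theta p_b$, $t:=(1-\theta)a+\theta b$, and

$$d:=\|p_b-p_a\|,\qquad \ell:=b-a,\qquad \delta:=\beta d\ell+\tfrac12B\ell^2 .$$

Then

$$g(p,t)\le(1-\theta)g(p_a,a)+\theta g(p_b,b)+\theta(1-\theta)\delta, \tag{3}$$

$$f(p,t)\le(1-\theta)f(p_a,a)+\theta f(p_b,b)+\theta(1-\theta)\big(\Lambda\delta-\tfrac\sigma2d^2\big). \tag{4}$$

*Proof:* For $\psi$ as in Assumption 3, Taylor expansion about $t$ gives

$$\begin{aligned}
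\psi(p_a,t)&\le\psi(p_a,a)+\theta\ell\,\partial_t\psi(p_a,t)+\tfrac12B\theta^2\ell^2,\\
\psi(p_b,t)&\le\psi(p_b,b)-(1-\theta)\ell\,\partial_t\psi(p_b,t)+\tfrac12B(1-\theta)^2\ell^2 .
\end{aligned}$$

Add these with weights $1-\theta$ and $\theta$. The extra terms total at most $\theta(1-\theta)\delta$. Now use convexity of $g_i(\cdot,t)$ and strong convexity of $f(\cdot,t)$. ∎

Define

$$A:=\Lambda B+4\Lambda^2\beta^2/\sigma,\qquad \tilde v(t):=v(t)+At^2 .$$

For an interval $I=[a,b]$ with midpoint $c$, define the *chord gap*

$$\Gamma(I):=\tfrac12\big(\tilde v(a)+\tilde v(b)\big)-\tilde v(c).$$

**Lemma 3.2 (Chord gaps):** Under Assumptions 1 – 3, $\tilde v$ is convex, and the following hold.

(i) $\|x^\star(t)-x^\star(a)\|\le4\sqrt{\Gamma(I)/\sigma}$ for $t\in\{c,b\}$.

(ii) $(1-\theta)v(a)+\theta v(b)-v((1-\theta)a+\theta b)\le2\Gamma(I)$ for $\theta\in[0,1]$.

(iii) If an interval of length $H$ is partitioned into intervals of length $\ell$, their chord gaps sum to at most $\ell(\Lambda B+AH/2)$.

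*Proof:* Apply Lemma 3.1 with $p_a=x^\star(a)$ and $p_b=x^\star(b)$, and substitute into (12) of Lemma A.1. Since $2\Lambda\delta\le\frac\sigma4d^2+A\ell^2$, we obtain

$$(1-\theta)\tilde v(a)+\theta\tilde v(b)-\tilde v(t)\ge\tfrac\sigma4\theta(1-\theta)d^2+\tfrac\sigma2\|p-x^\star(t)\|^2. \tag{5}$$

Thus $\tilde v$ is convex. At $\theta=\frac12$, (5) gives $d\le4\sqrt{\Gamma(I)/\sigma}$ and $\|p-x^\star(c)\|\le\sqrt{2\Gamma(I)/\sigma}$, which imply (i).

The left side of (5) is concave in $\theta$ and vanishes at both ends, so it is at most twice its midpoint value. Replacing $\tilde v$ by $v$ only decreases it. This proves (ii).

By (12) and Assumption 3,

$$v(s)\le f(x^\star(t),s)+\Lambda\max\{g(x^\star(t),s),0\}\le v(t)+2\Lambda B|s-t| .$$

The chord slopes of $\tilde v$ within an interval of length $H$ therefore differ by at most $4\Lambda B+2AH$. Each chord gap equals $\ell/4$ times the difference between the slopes over the two halves of its interval. These slopes are non-decreasing from left to right, and summing gives (iii). ∎

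*Remark 3.1:* Parts (i) and (iii), with $H=\ell=h$, give $\|x_{k+1}^\star-x_k^\star\|=O(\sqrt h)$. By [19, Corollary 3.4], projected gradient descent with step size $2/(L+\sigma)$ then has steady-state error $O(\kappa\sqrt h)$.

### B. Predicted problems

Group the steps into *epochs* of $T$ steps, where

$$H_0:=(1200\,r\sqrt\kappa\,h)^{2/(r+1)},\qquad T:=\lceil H_0/h\rceil,\qquad H:=Th .$$

During the epoch $[jH,(j+1)H)$, the method prepares its iterates for the *window* $[(j+1)H,(j+2)H]$. Set

$$\eta:=2BH^r,\qquad \Delta:=\Lambda\eta,\qquad \epsilon:=\sqrt{\Delta/\sigma},\qquad \zeta:=2\Lambda\beta H^r,\qquad \ell_0:=\tfrac12\sqrt{\Delta/A},$$

$$K:=\lceil30\sqrt\kappa\rceil,\qquad N:=H^{(1-r)/2},\qquad J_0:=\lceil\log_{15}(R/\epsilon)\rceil+1 .$$

For small $\sqrt\kappa h$, comparing powers of $H$ shows that

$$H\le2H_0\le1,\quad 3\eta\le\gamma,\quad AH\le2\Lambda B,\quad \frac{1000\zeta}{\sigma}\le\epsilon\le R,\quad \frac{2H}{\ell_0}\le N,\quad J_0\le N. \tag{6}$$

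Assumptions 1 – 3 and (6) are in force for the rest of this section.

Predictions use polynomial extrapolation in time, of degree $r-1$, from $r$ samples in the current epoch. Each sample lies within $2H$ of each time in the window. If the $r$-th derivative of a scalar function is bounded by $B$, the remainder is at most $B(2H)^r/r!\le\eta$.

*Constraints.* Let $\hat g_i$ be extrapolated from the first $r$ samples of the epoch. For $t$ in the window, define the compact convex set

$$\hat X(t):=\operatorname{conv}\{x\in D\mid \hat g_i(x,t)\le-2\eta\text{ for all }i\}.$$

Since $g(\cdot,t)$ is convex,

$$\{x\in D\mid g(x,t)\le-3\eta\}\subset\hat X(t)\subset\{x\in D\mid g(x,t)\le-\eta\}.$$

By Lemma A.1, $\hat X(t)$ is non-empty, and the minimiser $\hat x(t)$ of $f(\cdot,t)$ over it satisfies $f(\hat x(t),t)\le v(t)+3\Delta$.

*Cost.* Evaluating the cost at the same point $y\in2D-D$ for $r$ consecutive steps predicts $f(y,t)$ to within $\Delta$. It also predicts $\nabla f(y,t)$ to within $\zeta$. Indeed, the remainder formula applied to $f(y,\cdot)-f(y',\cdot)$ shows that the prediction error is $\zeta$-Lipschitz in $y$.

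Call $p\in D$ *good for $t$* if

$$g(p,t)\le-\eta\quad\text{and}\quad f(p,t)\le v(t)+4\Delta .$$

The point $\hat x(t)$ is good for $t$. By (12), every good point lies within $3\epsilon$ of $x^\star(t)$.

Let $\operatorname{Solve}(t,p)$ be the result of projecting $p$ onto $\hat X(t)$, and then taking $K$ accelerated steps (Lemma A.2) on $f(\cdot,t)$ over $\hat X(t)$ with predicted gradients. This occupies $rK+1$ time steps, each with at most one evaluation and one projection.

**Lemma 3.3 (Warm starts):** Let $p^+:=\operatorname{Solve}(t,p)$ and $\varrho:=\|p-\hat x(t)\|$. Then

$$\|p^+-\hat x(t)\|\le(\varrho+\epsilon)/15. \tag{7}$$

If $\varrho\le10\epsilon$, then $\|p^+-p\|\le11\epsilon$. If $\|p^+-p\|\le11\epsilon$, then $p^+$ is good for $t$.

*Proof:* By (6), $K(K+1)\zeta/L\le1000\zeta/\sigma\le\epsilon$. The initial projection does not increase the distance to $\hat x(t)$, so Lemma A.2 gives

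$$\tfrac\sigma2\|p^+-\hat x(t)\|^2\le f(p^+,t)-f(\hat x(t),t)\le\tfrac{\sigma}{450}(\varrho+\epsilon)^2 .$$

This yields (7), and with it the first implication. If $\|p^+-p\|\le11\epsilon$, then $\varrho\le11\epsilon+(\varrho+\epsilon)/15$, so $\varrho\le12\epsilon$. The right side above is then less than $\sigma\epsilon^2=\Delta$. ∎

### C. The look-ahead method

Let $I=[a,b]$ lie in the window, with midpoint $c$, and let $p_a$ be good for $a$. To *test* $I$, compute

$$p_c:=\operatorname{Solve}(c,p_a),\qquad p_b:=\operatorname{Solve}(b,p_a),$$

together with predictions $\hat f_t$ of $f(p_t,t)$ for $t\in\{a,c,b\}$. The interval is *accepted* if

$$b-a\le\ell_0,\qquad \max\{\|p_c-p_a\|,\|p_b-p_a\|\}\le11\epsilon,\qquad \tfrac12(\hat f_a+\hat f_b)-\hat f_c\le7\Delta .$$

The last condition detects excursions of the minimiser that begin and end between the three times.

**Lemma 3.4 (Interval test):** If $b-a\le\ell_0$ and $\Gamma(I)\le\Delta$, then $I$ is accepted. If $I$ is accepted, then $p_b$ is good for $b$, and every interpolated pair $(p,t)$ of Lemma 3.1 satisfies

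$$p\in X(t),\qquad f(p,t)\le v(t)+33\Delta .$$

*Proof:* Write $\ell=b-a$. Whenever all three points are good, $\hat f_t-v(t)\in[-\Delta,5\Delta]$, and hence

$$\Big|\tfrac12(\hat f_a+\hat f_b)-\hat f_c-\Gamma(I)+\tfrac14A\ell^2\Big|\le6\Delta. \tag{8}$$

Suppose $\ell\le\ell_0$ and $\Gamma(I)\le\Delta$. For $t\in\{c,b\}$, Lemma 3.2(i) gives $\|p_a-\hat x(t)\|\le3\epsilon+4\epsilon+3\epsilon$. By Lemma 3.3, the second acceptance condition holds and all three points are good. The third condition follows from (8).

Now suppose $I$ is accepted. All three points are good by Lemma 3.3. Since $A\ell^2\le\Delta/4$, (8) gives $\Gamma(I)\le14\Delta$. The same bound on $A\ell^2$ implies $\Lambda B\ell^2\le\Delta/4$ and $\Lambda\beta\epsilon\ell\le\Delta/4$. With $d\le11\epsilon$, this gives $\Lambda\delta\le3\Delta$, that is, $\delta\le3\eta$.

By (3), $g(p,t)\le-\eta+\frac34\eta<0$. By (4) and Lemma 3.2(ii),

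$$f(p,t)-v(t)\le4\Delta+28\Delta+\tfrac34\Delta\le33\Delta .\qquad∎$$

The *look-ahead method* does the following in each epoch.

1. Record the constraints for $r$ steps.
2. Starting anywhere in $D$, apply $\operatorname{Solve}$ at the left end of the window $J_0$ times in succession. The result is the first *knot*.
3. Test the whole window. An accepted interval $[a,b]$ supplies the knot $p_b$ at time $b$. A rejected interval is replaced by its two halves, which are treated in the same way, left half first.

During the next epoch, $x_k$ is the linear interpolant of these knots at $t_k$. The iterates in the first epoch are arbitrary points of $D$.

**Theorem 3.5 (Feasible tracking):** Let Assumptions 1 – 3 hold, and let $\sqrt\kappa h$ be small. The look-ahead method is a deterministic running method that uses at most one projection, onto a set $\hat X(t)$, per step. For every $k\ge T$,

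$$x_k\in X_k,\qquad \phi_k\le C_r\Phi,\qquad e_k\le\sqrt{2C_r\Phi/\sigma}.$$

*Proof:* By (7), after $J_0-1$ calls in stage 2, the distance to the predicted minimiser is at most $15^{1-J_0}R+\epsilon/14\le2\epsilon$. The first knot is therefore good, by Lemma 3.3. By Lemma 3.4, so are all later knots.

We must check that the computation fits into one epoch. A rejected interval either is longer than $\ell_0$ or has chord gap above $\Delta$. There are at most $2H/\ell_0\le N$ dyadic subintervals of the first kind.

At depth $i$, Lemma 3.2(iii) and (6) bound the sum of the chord gaps by $2\Lambda BH2^{-i}=\Delta N^22^{-i}$. The number of intervals of the second kind is thus at most

$$\sum_{i\ge0}\min\{2^i,N^22^{-i}\}\le4N .$$

Hence at most $1+10N\le11N$ intervals are tested. Each test takes $2(rK+1)+3r\le3rK$ steps, and stages 1 and 2 take at most $3rKN$ steps. Since $K\le31\sqrt\kappa$ and $H\ge H_0$, the total is at most

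$$36rKN\le1200\,r\sqrt\kappa\,H^{(1-r)/2}\le H/h=T .$$

The accepted intervals cover the window, so Lemma 3.4 gives $x_k\in X_k$ and

$$\phi_k\le33\Delta\le66\Lambda B(2H_0)^r=C_r\Phi .$$

The bound on $e_k$ follows from (12). ∎

*Remark 3.2:* Suppose each $g_i$ is a fixed convex function plus a time-varying affine function. Then $\hat g_i$ has the same form, the convex hull is redundant, and projecting onto $\hat X(t)$ is a problem of the same type as projecting onto $X_k$. For general $g_i$, we count the projection as one operation and make no claim about its computational cost.

## IV. Lower Bounds

### A. Switching constraints

Small changes in the right-hand sides can select which of many nearly parallel constraints is active. Write $x=(z,u)$ with $u\in\mathbb R$, let $D$ be the closed ball of diameter $R$ about the origin, and consider

$$f=F(z,t)+\tfrac\sigma2u^2+\tfrac12\Lambda\mu u,\qquad g_\alpha=c_\alpha(t)-b_\alpha^\top z-\mu u. \tag{9}$$

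Here $\alpha$ ranges over a finite set, and $\mu$ is a constant with $\mu^2\ge20\sigma(B+\gamma)/\Lambda$ and $\mu\ge4(2B+\gamma)/R$.

**Lemma 4.1 (Switching):** Let $F$ satisfy Assumption 1, and let $|c_\alpha|\le B$, $0<\eta\le B$ and $0<\rho\le R/4$. Suppose that, whenever $\nabla F(z,t)=\Lambda\sum_\alpha\lambda_\alpha b_\alpha$ with $\lambda\ge0$ and $\tau:=\sum_\alpha\lambda_\alpha$,

$$\|z\|\le\tau\rho\quad\text{and}\quad|b_\alpha^\top z|\le\tau\eta\ \text{ for all }\alpha. \tag{10}$$

Then (9) satisfies Assumption 2. Moreover, if $c_\alpha(t)\ge c_{\alpha'}(t)+2\eta$ for all $\alpha'\ne\alpha$, then the minimiser at time $t$ satisfies

$$\nabla F(z,t)=\tau\Lambda b_\alpha\quad\text{for some }\tau\in[\tfrac25,\tfrac35].$$

*Proof:* First omit the constraint $x\in D$. Let $(z,u)$ be the minimiser, with multipliers $\Lambda\lambda_\alpha$. Stationarity in $z$ makes (10) applicable, and stationarity in $u$ gives

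$$\tau=\tfrac12+\frac{\sigma}{\Lambda\mu^2}\,\mu u .$$

Feasibility implies $\mu u\ge-B(1+\tau)$, which rules out $\tau=0$. Some constraint is therefore active, so $|\mu u|\le B(1+\tau)$. It follows that $|\tau-\frac12|\le(1+\tau)/20$, whence $\tau\in[\frac25,\frac35]$ and $|\mu u|\le2B$.

Both $(z,u)$ and $\bar x:=(z,u+\gamma/\mu)$ thus lie in $D$. We have $g(\bar x,t)\le-\gamma$, and

$$f(\bar x,t)-v(t)=\Lambda\gamma\Big(\tfrac12+\frac{\sigma}{\Lambda\mu^2}\big(\mu u+\tfrac\gamma2\big)\Big)\le\Lambda\gamma .$$

Under the final hypothesis, $g_{\alpha'}\le g_\alpha-2\eta+2\tau\eta<0$ at the minimiser, so $\lambda_{\alpha'}=0$. ∎

### B. A determinant identity

Let $\kappa>1$, $q:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\nu:=(L-\sigma)/4$, so that $\sigma q=\nu(1-q)^2$. For an integer $d\ge1$, write elements of $\mathcal H:=(\mathbb R^m)^{d+1}$ as $s=(s_0,\dots,s_d)$. Define

$$Zs:=(s_1,\dots,s_d,0),\qquad Cs:=s_0,\qquad \bar Cs:=s_d,$$

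$$Q:=\sigma I+\nu\big(2I-Z-Z^\top-C^\top C-q\,\bar C^\top\bar C\big).$$

Since

$$s^\top Qs=\sigma\|s\|^2+\nu\sum_{i<d}\|s_{i+1}-s_i\|^2+\nu(1-q)\|s_d\|^2,$$

we have $\sigma I\preceq Q\preceq LI$. With $\mathbf e_\alpha$ the standard basis vectors of $\mathbb R^m$, put

$$\xi_\alpha:=\sqrt{1-q^2}\,(\mathbf e_\alpha,q\mathbf e_\alpha,\dots,q^d\mathbf e_\alpha).$$

These vectors are orthogonal, with $\|\xi_\alpha\|^2=1-q^{2d+2}$. Direct substitution gives

$$Q\xi_\alpha=\frac{\sigma\sqrt{1-q^2}}{1-q}\,C^\top\mathbf e_\alpha,\qquad \xi_{\alpha'}^\top Q\xi_\alpha=\sigma(1+q)\,\mathbf 1_{\alpha=\alpha'}. \tag{11}$$

Thus the $\xi_\alpha$ solve $m$ linear systems with the same matrix. Let $\Xi$ have these vectors as columns. For a subspace $\mathcal S\subset\mathcal H$ with orthogonal projector $P_{\mathcal S}$, define

$$E(\mathcal S):=I-\Xi^\top P_{\mathcal S}\Xi\succeq0 .$$

Its diagonal measures how well $\mathcal S$ approximates the solutions:

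$$\operatorname{dist}(\xi_\alpha,\mathcal S)^2=E(\mathcal S)_{\alpha\alpha}-q^{2d+2}.$$

**Lemma 4.2 (Determinant identity):** If $Z\mathcal S\subset\mathcal S$, then $\det E(\mathcal S)=q^{2\dim\mathcal S}$.

*Proof:* Let the columns of $Y$ be an orthonormal basis of $\mathcal S$. Then $ZY=YZ_0$ for a nilpotent matrix $Z_0$. With $C_0:=CY$, the identity $Z^\top Z+C^\top C=I$ gives $Z_0^\top Z_0+C_0^\top C_0=I$. Also,

$$\Xi^\top Y=\sqrt{1-q^2}\,C(I-qZ)^{-1}Y=\sqrt{1-q^2}\,C_0(I-qZ_0)^{-1}.$$

Using Sylvester's identity and $\det(I-qZ_0)=1$,

$$\begin{aligned}
\det E(\mathcal S)&=\det\big(I-Y^\top\Xi\,\Xi^\top Y\big)\\
&=\det\big[(I-qZ_0)^\top(I-qZ_0)-(1-q^2)(I-Z_0^\top Z_0)\big]\\
&=\det\big[(qI-Z_0)^\top(qI-Z_0)\big]=q^{2\dim\mathcal S}.\qquad∎
\end{aligned}$$

*Remark 4.1:* Among invariant subspaces, each added dimension multiplies the determinant by exactly $q^2$. The total progress is the same whether the new direction serves one linear system or mixes all of them.

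### C. Optimality of the look-ahead method

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $M_r\ge1$ bound its first $r$ derivatives. The symbols $N,H,\eta$ are defined afresh below.

**Theorem 4.3 (Lower bound):** Let $\kappa\ge2$, and let $\sqrt\kappa h$ be small. For every running method, possibly randomised, and every $k_0$, there are an instance satisfying Assumptions 1 – 3 and a step $k\ge k_0$ with

$$\mathbb E\,e_k\ge c_r\sqrt{\Phi/\sigma}.$$

The cost is a fixed quadratic, and the $g_i$ are affine with fixed gradients. The dimension and the number of constraints depend on $h$, $\kappa$, $r$ and $k_0$.

*Proof:* *Step 1: Parameters.* Put

$$J:=\lceil\sqrt\kappa\rceil,\quad \ell:=Jh,\quad N:=\lceil\ell^{(1-r)/(r+1)}\rceil,\quad H:=N\ell,\quad k_1:=k_0+2NJ,$$

$$\eta:=\frac{B\,\ell^{2r/(r+1)}}{64M_r},\qquad \rho:=\sqrt{\frac{\Lambda\eta}{2\sigma}} .$$

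For small $\sqrt\kappa h$, we have $\ell^{2/(r+1)}\le H\le2\ell^{2/(r+1)}\le1$ and $\rho\le R/4$. Choose $d\ge k_1$ with $q^{2d+2}\le\frac12q^{8J}$, and set

$$G:=d(d+1)(2k_1+1)+k_0,\qquad m:=GN .$$

Index the constraints by pairs $\alpha=(j,i)$, with $1\le j\le G$ and $1\le i\le N$. We call $j$ the *group*.

*Step 2: A random instance.* Let $j^*$ be a uniformly random group. Independently, let $U$ be uniformly distributed among the orthogonal maps of $\mathcal H$ that fix $\operatorname{range}C^\top$ pointwise. With $\omega_i:=\sin(i\ell)$, use (9) with

$$F(z):=\tfrac12z^\top UQU^\top z,\qquad b_\alpha:=\frac\rho\Lambda Q\xi_\alpha,$$

$$c_{(j,i)}(t):=\frac{B}{4H}\Big(2\omega_i\sin(t-t_{k_0}-H)-\omega_i^2\Big)+2\eta\,\chi\Big(\frac{t-t_{k_0}}{H}\Big)\mathbf 1_{j=j^*}.$$

Since $0\le\omega_i\le H\le1$ and $2\eta M_rH^{-r}\le B/32$, each $c_\alpha$ and its first $r$ derivatives are bounded by $B$. Assumptions 1 and 3 therefore hold. The constraints do not depend on $U$, and until time $t_{k_0}$ they do not depend on $j^*$.

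By (11), $U$ fixes each $b_\alpha$. The equation $\nabla F(z)=\Lambda\sum_\alpha\lambda_\alpha b_\alpha$ thus gives

$$z=\rho\sum_\alpha\lambda_\alpha U\xi_\alpha,\qquad b_\alpha^\top z=\frac{\sigma(1+q)\rho^2}{\Lambda}\lambda_\alpha .$$

Hence (10) holds, and Lemma 4.1 supplies Assumption 2.

Consider the steps $k(i):=k_0+(N+i)J\le k_1$. At time $t_{k(i)}$, the sine equals $\omega_i$ and $\chi=1$, so

$$c_{(j^*,i)}-c_{(j,i')}=\frac{B}{4H}(\omega_i-\omega_{i'})^2+2\eta\,\mathbf 1_{j\ne j^*}.$$

If $i'\ne i$, then $|\omega_i-\omega_{i'}|\ge\ell/2$, and the first term is at least $B\ell^2/(16H)\ge2\eta$. By Lemma 4.1, the $z$-component of $x^\star_{k(i)}$ is $\tau_i\rho\,U\xi_{(j^*,i)}$, for some $\tau_i\ge\frac25$.

*Step 3: Revealing the rotation.* We generate $U$ as the method runs, keeping a subspace $\mathcal K$ on which it has been determined. Initially $\mathcal K=\operatorname{range}C^\top$. Draw in advance $2k_1+1$ standard Gaussian vectors in $\mathcal H$, independent of each other, of $j^*$ and of the method's random seed.

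Let $z$ be the $z$-component of an iterate or evaluation point, taken in the order $x_0,y_0,x_1,\dots,x_{k_1}$.

- If $z\notin U\mathcal K$, take the next unused Gaussian vector $w$. Let $U$ map the normalised component of $w$ in $\mathcal K^\perp$ to the normalised component of $z$ in $(U\mathcal K)^\perp$, and add $w$ to $\mathcal K$. In either case, $s:=U^\top z\in\mathcal K$ is now determined.
- For an evaluation point, the answer also requires $UQs$. If $Qs\notin\mathcal K$, map its normalised component in $\mathcal K^\perp$ to a fresh uniform unit vector in $(U\mathcal K)^\perp$, and add $Qs$ to $\mathcal K$.

At the end, complete $U$ uniformly at random. Given what has been revealed, a uniform $U$ is a uniform isometry from $\mathcal K^\perp$ to $(U\mathcal K)^\perp$. Each operation above therefore samples the correct conditional law, and the procedure reproduces the experiment of Step 2.

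*Step 4: Invariant subspaces.* Let $W\subset\mathbb R^m$ be spanned by all blocks of all the Gaussian vectors, used or not. Let $s^k$ be the vector $s$ associated with $y_k$. Define

$$\mathcal S_0:=\{s\in\mathcal H\mid s_1,\dots,s_d\in W\},\qquad \mathcal S_{k+1}:=\mathcal S_k+\operatorname{span}\{Z^\top s^k\}.$$

We claim that, for $k\le k_1$:

(a) $Z\mathcal S_k\subset\mathcal S_k$;

(b) every $s\in\mathcal S_k$ has $s_i\in W$ for $i>k$;

(c) $\mathcal K\subset\mathcal S_k$ until the answer at step $k$ is generated.

These hold for $k=0$, because $\mathcal S_0$ contains $\operatorname{range}C^\top$ and every Gaussian vector. Suppose they hold for some $k<k_1$. Then $s^k\in\mathcal S_k$. Since $k<d$, both $C^\top Cs^k$ and $\bar C^\top\bar Cs^k$ lie in $\mathcal S_0$. Consequently

$$ZZ^\top s^k=s^k-\bar C^\top\bar Cs^k\in\mathcal S_k,\qquad Qs^k\in\mathcal S_{k+1}.$$

These give (a) and (c) for $k+1$, and (b) is immediate. In particular, $U^\top$ maps the $z$-component of each of $x_0,\dots,x_{k_1}$ into $\mathcal S_{k_1}$.

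*Step 5: Counting dimensions.* Let $E':=E(\mathcal S_{k_0})$ and $E:=E(\mathcal S_{k_1})$. Denote by $E'_j$ and $E_j$ their $N\times N$ principal blocks for group $j$. By the choice of $G$,

$$\dim\mathcal S_{k_0}\le m+G\le2m,\qquad \dim\mathcal S_{k_1}-\dim\mathcal S_{k_0}\le2NJ .$$

Lemma 4.2 gives $0\prec E\preceq E'$, $\det E'\ge q^{4m}$ and $\det E\ge q^{4NJ}\det E'$. By Lemma A.3 and the arithmetic-geometric mean inequality,

$$\frac1N\operatorname{tr}E_{j^*}\ge(\det E_{j^*})^{1/N}\ge q^{4J}(\det E'_{j^*})^{1/N},$$

$$\frac1G\sum_{j=1}^G(\det E'_j)^{1/N}\ge(\det E')^{1/m}\ge q^4 .$$

The matrix $E'$ depends only on the Gaussian vectors and on the steps before $k_0$. It is thus independent of $j^*$, and

$$\mathbb E\,\frac1N\operatorname{tr}E_{j^*}\ge q^{4J+4}\ge q^{8J}.$$

By Steps 2 and 4, $e_{k(i)}\ge\frac25\rho\operatorname{dist}(\xi_{(j^*,i)},\mathcal S_{k_1})$. This distance is at most one, so it is at least its own square. Therefore

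$$\frac1N\sum_{i=1}^N\mathbb E\,e_{k(i)}\ge\tfrac25\rho\,\big(q^{8J}-q^{2d+2}\big)\ge\tfrac15\rho\,q^{8J}.$$

For $\kappa\ge2$, we have $J\ln(1/q)\le2(\sqrt\kappa+1)/(\sqrt\kappa-1)<12$. Also $\rho^2\ge\Phi/(128M_r\sigma)$, because $\ell\ge\sqrt\kappa h$. Some fixed choice of $U$, $j^*$ and $i$ attains at least the average, which proves the theorem. ∎

**Corollary 4.4 (Optimal steady-state error):** For the class defined by Assumptions 1 – 3, with $\kappa\ge2$ and $\sqrt\kappa h$ small,

$$c_r\sqrt{\frac{\Lambda B}{\sigma}}\,(\sqrt\kappa h)^{\frac r{r+1}}\ \le\ \mathcal E\ \le\ \sqrt{\frac{2C_r\Lambda B}{\sigma}}\,(\sqrt\kappa h)^{\frac r{r+1}} .$$

Among methods that are feasible after an instance-independent number of steps, the quantity (2) with $\phi_k$ in place of $e_k$ lies between $\frac12c_r^2\Phi$ and $C_r\Phi$.

*Proof:* Combine Theorems 3.5 and 4.3. For feasible iterates, (12) and Jensen's inequality give $\mathbb E\phi_k\ge\frac\sigma2(\mathbb Ee_k)^2$. ∎

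*Remark 4.2:* Theorem 4.3 permits infeasible iterates. Requiring exact feasibility therefore changes the optimal tracking error by at most a factor depending on $r$.

## V. A Planar Example

The look-ahead method evaluates the cost near future minimisers. The next result shows that a deterministic method cannot beat order $\sqrt h$ while keeping its evaluations close to the current minimiser.

**Proposition 5.1 (Local evaluations):** Let $\kappa\ge2$, and let $h$ be small. Consider any deterministic running method. It may even know all future constraints, and evaluate the current cost any number of times per step. For every $k_0$, there are an instance with $n=m=2$ satisfying Assumptions 1 – 3, and a step $k\ge k_0$, such that either $x_k$ or a point evaluated at step $k$ lies at distance at least

$$\tfrac1{40}\sqrt{\Lambda Bh/\sigma}$$

from $x_k^\star$.

*Proof:* Put $\eta:=Bh/4$, $\rho:=\sqrt{\Lambda\eta/\sigma}$ and $k_1:=k_0+\lceil1/h\rceil$. For $\iota\in\{0,1\}$, use (9) with scalar $z$ and

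$$F_\iota(z,t):=\tfrac\sigma2z^2+\iota\,\sigma\chi(t-t_{k_0})\int_0^z\min\{\max\{s,0\},\rho\}\,ds,$$

$$b_\pm:=\pm\sigma\rho/\Lambda,\qquad c_\pm(t):=\pm B\sin(t-t_{k_1}+h/2).$$

Assumption 1 holds because $L\ge2\sigma$. Assumption 3 holds for small $h$, since the integral is $\rho$-Lipschitz and vanishes at zero. Condition (10) follows from $|\nabla F_\iota(z,t)|\ge\sigma|z|$, so Lemma 4.1 applies.

For $k_0\le k<k_1$, we have $c_-(t_k)\ge c_+(t_k)+2\eta$. The minimiser then has $z\le-\frac25\rho$ in both instances. At step $k_1$, the two constraints exchange roles. The minimiser now has $z\ge\frac25\rho$ if $\iota=0$, and $z\le\frac3{10}\rho$ if $\iota=1$.

Run the method with $\iota=0$. If it evaluates a point with $z\ge0$ at some step $k_0\le k<k_1$, that point is at least $\frac25\rho$ from $x_k^\star$. Otherwise it receives the same answers in both instances, because the costs agree for $t\le t_{k_0}$ and for $z<0$. It then chooses the same $x_{k_1}$, and $e_{k_1}\ge\rho/20$ in one of them. ∎

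*Remark 5.1:* The instance $\iota=0$ has analytic data, yet its minimiser moves by at least $\frac25\sqrt{\Lambda Bh/\sigma}$ in one step. Together with Remark 3.1, the proposition shows that $1/2$ is the optimal exponent of $h$ among deterministic methods with $y_k=x_k$, for every $r\ge2$ and fixed $\kappa\ge2$. Projected gradient descent attains this exponent.

## VI. Conclusion

Under Slater's condition and $r\ge2$ time derivatives, the optimal dimension-free tracking error with one first-order evaluation per step is of order $(\sqrt\kappa h)^{r/(r+1)}$, for $\kappa\ge2$ and small $\sqrt\kappa h$. It is attained with exact feasibility and with sub-optimality quadratic in the error bound. The shift between consecutive minimisers is therefore not the limit on tracking accuracy for this class.

The constants have not been optimised, and extrapolation from consecutive samples relies on exact data. The optimal rates in a fixed dimension, and with noisy evaluations, are not determined here.

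## Appendix

### A. Technical Lemmata

**Lemma A.1:** Under Assumptions 1 and 2, for all $t$ and all $x\in D$,

$$f(x,t)+\Lambda\max\{g(x,t),0\}\ge v(t)+\tfrac\sigma2\|x-x^\star(t)\|^2. \tag{12}$$

For every $s\in[0,\gamma]$, some $x\in D$ satisfies $g(x,t)\le-s$ and $f(x,t)\le v(t)+\Lambda s$.

*Proof:* By the multiplier theorem [10, Section 8.3], Slater's condition provides $\lambda\ge0$ such that $x^\star(t)$ minimises $f+\sum_i\lambda_ig_i$ over $D$, with value $v(t)$. Evaluating at $\bar x$ gives $\sum_i\lambda_i\le\Lambda$. The Lagrangian is $\sigma$-strongly convex, and (12) follows. For the second claim, take $x=(1-s/\gamma)x^\star(t)+(s/\gamma)\bar x$. ∎

**Lemma A.2 ([18, Proposition 2], with exact projections):** Let $F$ be convex with $L$-Lipschitz gradient, and let $\hat x$ minimise $F$ over a closed convex set $X$. From $y_0=p_0\in X$, iterate

$$p_i=P_X\Big(y_{i-1}-\tfrac1L\big(\nabla F(y_{i-1})+\varepsilon_i\big)\Big),\qquad y_i=p_i+\frac{i-1}{i+2}(p_i-p_{i-1}),$$

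where $P_X$ is the projection onto $X$ and $\|\varepsilon_i\|\le\zeta$. Then, for $K\ge1$,

$$F(p_K)-F(\hat x)\le\frac{2L}{(K+1)^2}\Big(\|p_0-\hat x\|+\frac{K(K+1)\zeta}{L}\Big)^2 .$$

If $X\subset D$, every $y_i$ lies in $2D-D$, where Assumption 3 applies.

**Lemma A.3:** Let $0\prec E\preceq E'$ be partitioned in the same way, with diagonal blocks $E_j$ and $E'_j$. Then

$$\prod_j\det E'_j\ge\det E',\qquad \frac{\det E_j}{\det E'_j}\ge\frac{\det E}{\det E'}\quad\text{for every }j .$$

*Proof:* The first statement is Fischer's inequality [7, Section 7.8]. For the second, the quadratic form of the Schur complement $E/E_j$ is obtained by minimising that of $E$ over the coordinates in block $j$. Hence $0\prec E/E_j\preceq E'/E'_j$. Taking determinants gives $\det E/\det E_j\le\det E'/\det E'_j$. ∎
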